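# Complete Postulates for Probability Rankings and for Probabilistic Logic under Coherence over Interchangeable Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic System $Z$, probabilistic lexicographic entailment, and entailment under coherence can all be described by rankings of probability functions. They are known to obey probabilistic forms of the postulates of System $P$. We prove representation theorems for this setting. Suppose that conditional constraints may contain quantifier-free statements about infinitely many interchangeable individuals, in a finite relational vocabulary. Then eleven postulates, each involving at most three events and copies of them, characterize the consequence relations of probability rankings. Neither coherence nor the existence of any probability function is assumed. A list of seven postulates yields a calculus for probabilistic logic under coherence: from a g-coherent propositional knowledge base, it derives every bound strictly weaker than the tight one, and none that is stronger. In the propositional language alone, no finite list of local postulates achieves either goal. For propositional knowledge bases, we also characterize model-theoretic entailment and, given g-coherence, entailment in System $Z$.

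## 1 Introduction

A conditional constraint $(\psi|\phi)[l,u]$ says that the probability of $\psi$ given $\phi$ lies between $l$ and $u$. Such constraints have been studied in model-theoretic probabilistic logic [11, 12, 20] and in probabilistic logic under coherence [2, 3, 13]. The two differ in how they condition on events of probability zero.

Lukasiewicz [21, 22] connected them through *probability rankings*, which order probability functions by their plausibility. He showed that entailment under coherence is entailment under all admissible rankings. By selecting single rankings, he obtained probabilistic versions of System $Z$ [25] and of lexicographic entailment. He also showed that these satisfy the postulates of System $P$, Rational Monotonicity, and Irrelevance.

In classical default reasoning, postulates owe their authority to the converse results. Kraus, Lehmann, and Magidor [17] proved that System $P$ characterizes preferential models. Lehmann and Magidor [18] proved that adding Rational Monotonicity characterizes ranked models. To our knowledge, there is no such theorem for probability rankings.

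The difficulty is that the postulates must produce the probability functions as well as their order. Local inference rules for conditional constraints are known to be complete only in restricted fragments [12, 20]. The known characterizations of upper probabilities use real-valued gambles [26] or conditions on arbitrarily many events at once [1, 14]. For consequence defined by a probability threshold, the natural rules studied in [15] are incomplete [24].

We overcome this difficulty by allowing the postulates to speak about further individuals of the same kind. Subadditivity, reasoning by cases, symmetry, and irrelevance then imply a law of large numbers. The required probability functions arise as limits of frequencies in finite samples.

The closest earlier results extend de Finetti's theorem on exchangeability to imprecise probabilities [6, 8]. In particular, Cozman [4] and De Bock and de Cooman [5] use exchangeability and irrelevance to justify sets of independent processes. These works start from a set of probabilities or from a coherent model on gambles, whereas we have to derive coherence. We also have to recover the ranks, and to show that conditioning is exact for events of lower probability zero.

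We obtain the following results.

- Over infinitely many individuals and any finite relational vocabulary, eleven postulates characterize the consequence relations of probability rankings (Theorem 3.2). One of them is a numerical form of Rational Monotonicity, which cannot be replaced by the classical form.
- In the same language, seven postulates characterize the upper envelopes of full conditional probabilities with independent and interchangeable individuals (Theorem 3.5).
- With only one individual, no finite list of local postulates suffices (Theorem 3.7).
- For g-coherent propositional knowledge bases, the seven postulates derive the tight bounds under coherence to any accuracy (Theorem 4.1). We also characterize logical entailment and $z$-entailment (Theorems 4.2 and 4.3).

Section 2 fixes the language and the semantics. Section 3 states the representation theorems, Section 4 applies them to entailment, and Section 5 concludes. All proofs are in the appendices.

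## 2 Preliminaries

We first extend the language of [21] to many individuals. We then describe the two semantics.

### 2.1 Events and Knowledge Bases

Fix a finite nonempty set $\Phi$ of basic events and a satisfiable set $L$ of logical constraints over $\Phi$. Let $W$ be the set of truth assignments to $\Phi$, or *worlds*, that satisfy $L$. We read the members of $\Phi$ as unary predicates. We also allow finitely many predicates of higher arity, and call the vocabulary *unary* if there are none.

The *individuals* are $1,2,\ldots$, and $[N]=\{1,\ldots,N\}$. A *structure* assigns a world in $W$ to each individual and a truth value to each ground atom of higher arity. An *event* is a Boolean combination of ground atoms. Satisfiability and implication refer to structures, and equivalent events are identified.

Let $\mathrm{ind}(\phi)$ be the least set of individuals needed to write $\phi$. We say that $\phi$ is *over* $[N]$ if $\mathrm{ind}(\phi)\subseteq[N]$. Events $\phi$ and $\psi$ are *separate* if $\mathrm{ind}(\phi)\cap\mathrm{ind}(\psi)=\emptyset$. The conjunction of separate satisfiable events is satisfiable. A *copy* of $\phi$ is an event $\pi\phi$, where $\pi$ permutes the individuals.

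Propositional events over $\Phi$ are read as statements about individual $1$ and are called *one-individual events*. A *knowledge base* $KB=(L,P)$ consists of $L$ and a finite set $P$ of conditional constraints on such events.

### 2.2 Probability Rankings

A *law* is a finitely additive probability $x$ on events such that $x(\pi\alpha)=x(\alpha)$ for all $\pi$, and $x(\alpha\wedge\beta)=x(\alpha)x(\beta)$ for all separate $\alpha,\beta$. Laws carry the topology of pointwise convergence. We write $[\phi]$ for the set of laws with $x(\phi)>0$.

In a unary vocabulary, the laws are the infinite powers of the probability functions on $W$. We then identify them with these functions, which are the probabilistic interpretations of [21] that satisfy $L$. In general, laws are the ergodic exchangeable random structures [16], and for graphs they correspond to graph limits [19]. We do not use these last two facts.

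A *probability ranking* $\kappa$ maps the laws into $\Lambda\cup\{\infty\}$, where $\Lambda$ is a linear order of *finite ranks*. We require that some law has finite rank, and that the finite ranks in each $[\phi]$, if there are any, have a least element. Let $\mathrm{Min}_\kappa(\phi)$ be the set of laws of least finite rank in $[\phi]$. Let $\kappa(\phi>0)$ be this rank, or $\infty$ if there is none. Put

$$U_\kappa(\psi|\phi)=\sup\{x(\psi|\phi)\mid x\in\mathrm{Min}_\kappa(\phi)\}.$$

Empty suprema and maxima are $0$. For a unary vocabulary and integer ranks starting at $0$, these are the probability rankings of [21] that respect $L$, and $U_\kappa$ gives their tight upper bounds.

### 2.3 Probabilistic Logic under Coherence

A *full conditional probability* $Q$ on an algebra of events is defined for all satisfiable antecedents and obeys:

- **(Q1)** $Q(\cdot|\phi)$ is a finitely additive probability with $Q(\phi|\phi)=1$.
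- **(Q2)** $Q(\psi\wedge\chi|\phi)=Q(\chi|\phi)\,Q(\psi|\phi\wedge\chi)$ if $\phi\wedge\chi$ is satisfiable.

We use the following standard description of reasoning under coherence [2, 3]. A knowledge base is *g-coherent* iff some full conditional probability $Q$ on $W$ has $Q(\psi|\phi)\in[l,u]$ for all $(\psi|\phi)[l,u]\in P$. The *tight g-coherent bounds* for a conditional event with satisfiable antecedent are the infimum and supremum of its values under these $Q$.

A *conditional law* is a full conditional probability on all events that also obeys:

- **(Q3)** $Q(\pi\psi\,|\,\pi\phi\wedge\varepsilon)=Q(\psi|\phi)$ if $\varepsilon$ is satisfiable and separate from $\pi\psi$ and $\pi\phi$.

Every full conditional probability on $W$ extends to a conditional law in the unary vocabulary. Indeed, let $Pr_0$ be its unconditional part, let $Pr_1$ be its value given the worlds that are null for $Pr_0$, and so on. For $t>0$, normalizing $\sum_i t^iPr_i$ gives a strictly positive law. Let $t\to0$ along a sequence on which all conditional probabilities converge.

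## 3 Postulates and Representation

A *consequence relation* is any function $U$ from pairs of events to $[0,1]$ with $U(\top|\top)=1$. It *accepts* $(\psi|\phi)[l,u]$ iff $U(\psi|\phi)\le u$ and $U(\neg\psi|\phi)\le1-l$. Thus $U$ records the tight conclusions, and each inequality below can be read as a rule for accepting constraints. An event $\phi$ is *possible* if $U(\top|\phi)>0$.

### 3.1 Basic Postulates

The six *basic postulates* are Reflexivity, Right Weakening, Sum, Cases, Renaming, and Symmetry. All numbers range over $[0,1]$.

*Ref.* $U(\neg\phi|\phi)=0$.

*RW.* If $\psi\wedge\phi$ implies $\chi$, then $U(\psi|\phi)\le U(\chi|\phi)$.

*Sum.* $U(\psi\vee\chi|\phi)\le U(\psi|\phi)+U(\chi|\phi)$.

*Cases.* If $U(\chi|\phi)\le p$, $U(\psi|\phi\wedge\chi)\le s$, $U(\psi|\phi\wedge\neg\chi)\le t$, and $t\le s$, then $U(\psi|\phi)\le ps+(1-p)t$.

*Ren.* $U(\pi\psi|\pi\phi)=U(\psi|\phi)$.

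*Sym.* If $\psi\wedge\pi\psi$ is unsatisfiable, then $U(\psi\,|\,\psi\vee\pi\psi)\le1/2$.

### 3.2 Rational Consequence Relations

A consequence relation is *rational* if it satisfies the basic postulates and the following forms of Cautious Monotonicity, Rational Monotonicity, Irrelevance, Repetition, and Precedent.

*CM.* If $U(\neg\chi|\phi)=0$, then $U(\psi|\phi\wedge\chi)\le U(\psi|\phi)$.

*RM.* If $U(\psi|\phi)\le s$, $U(\neg\psi|\phi\wedge\neg\chi)\le1-s$, and $U(\chi|\phi)>0$, then $U(\psi|\phi\wedge\chi)\le s$.

*Irr.* If $\varepsilon$ is separate from $\psi$ and $\phi$, and $U(\varepsilon|\phi)>0$, then $U(\psi|\phi\wedge\varepsilon)\le U(\psi|\phi)$.

*Rep.* If $\phi'$ is a copy of $\phi$ separate from $\psi$ and $\phi$, then $U(\psi|\phi)\le U(\psi|\phi\wedge\phi')$.

*Prec.* If $\phi$ is possible and $\phi'$ is a copy of $\phi$ separate from $\phi$, then $U(\phi'|\phi)>0$.

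For $s=0$, *RM* is classical Rational Monotonicity. By *Irr*, unsurprising news about other individuals destroys no conclusion. By *Rep*, a second instance of the antecedent creates none. By *Prec*, what has happened once may happen again.

**Example 3.1** Suppose that at most 40% of birds migrate, and that at least 40% of birds other than eagles do. If eagles are not exceptional among birds, then *RM* concludes that at most 40% of eagles migrate. $\Box$

The following representation theorem is our main result.

**Theorem 3.2** *A consequence relation $U$ is rational iff $U=U_\kappa$ for some probability ranking $\kappa$. If the vocabulary is unary, then $\kappa$ can be chosen with finitely many finite ranks $0,\ldots,m$. Moreover, $U_\kappa=U_{\kappa'}$ iff $\mathrm{Min}_\kappa(\phi)$ and $\mathrm{Min}_{\kappa'}(\phi)$ have the same closure for every $\phi$.*

The relation thus determines more than the convex hulls of the sets of minimal models.

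**Example 3.3** Let rank $0$ consist either of the interpretations with $Pr(\mathsf{fly})\in\{0.1,0.9\}$ or of those with $Pr(\mathsf{fly})\in[0.1,0.9]$. Both choices give the same bounds for $\mathsf{fly}(1)$. The upper bound for $\mathsf{fly}(1)\wedge\neg\mathsf{fly}(2)$ is $0.09$ in the first case and $0.25$ in the second. $\Box$

A rational relation is *monotonic* if it satisfies *RM* and *Irr* without the premises $U(\chi|\phi)>0$ and $U(\varepsilon|\phi)>0$. These relations describe model-theoretic probabilistic logic.

**Corollary 3.4** *A consequence relation is monotonic iff it is $U_\kappa$ for a probability ranking with values in $\{0,\infty\}$.*

### 3.3 Envelopes of Conditional Laws

For reasoning under coherence, we replace the five postulates of Section 3.2 by Independence.

*Ind.* If $\varepsilon$ is satisfiable and separate from $\psi$ and $\phi$, then $U(\psi|\phi\wedge\varepsilon)=U(\psi|\phi)$.

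The *upper envelope* of a set of conditional laws is their pointwise supremum, taken to be $0$ for unsatisfiable antecedents.

**Theorem 3.5** *A consequence relation satisfies the basic postulates and Ind iff it is the upper envelope of a nonempty set of conditional laws.*

The next example shows that Theorem 3.2 needs the numerical form of *RM*.

**Example 3.6** Take a unary vocabulary with $W=\{a,b,c\}$. Let $U$ be the upper envelope of all conditional laws with $Q(b|\top)=Q(c|\top)$. It satisfies the basic postulates and *Ind*, and hence *Irr* and *Rep*. The uniform law is included, so $U(\psi|\phi)=0$ only if $\psi\wedge\phi$ is unsatisfiable. This gives *CM*, *Prec*, and *RM* for $s=0$.

Suppose that $U=U_\kappa$. By Lemma A.3(d), all of $\mathrm{Min}_\kappa(\top)$ satisfies $x(b)=x(c)$. Since $U(b|\top)>0$, we get $U(b|b\vee c)=1/2$. But a conditional law obtained from $(1-t-t^2,t,t^2)$ as $t\to0$ shows that $U(b|b\vee c)=1$. $\Box$

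### 3.4 Postulates for One Individual

The following result explains why the language was extended. Its proof perturbs a single value of an upper envelope, as in Proposition 2.2 of [14].

**Theorem 3.7** *Let $K\ge2$ and $N>2K$. Let $W$ be partitioned into nonempty sets $O,B_1,\ldots,B_N$, and put $B=W\setminus O$. There is a function $U$ on pairs of one-individual events such that:*

*(a) On each Boolean subalgebra with at most $K$ atoms, $U$ is the upper envelope of a set of strictly positive probabilistic interpretations.*

*(b) $U$ accepts $(B\setminus B_i\,|\,\top)[0,1/2]$ for all $i$, but not their consequence $(B|\top)[0,N/(2N-2)]$.*

Call a postulate *local* if, for some fixed $m$, each instance concerns only an algebra generated by $m$ events. Take finitely many local postulates that hold for envelopes of strictly positive interpretations. For large $K$, they all hold for $U$, by (a). By (b), they characterize neither semantics over all finite $\Phi$, and as inference rules they do not even approach the tight bounds.

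## 4 Relationship to Probabilistic Entailment

We now apply the representation theorems to the notions of entailment in [21]. In this section, the vocabulary is unary.

### 4.1 A Calculus for Entailment under Coherence

The calculus derives statements $(\psi|\phi)[0,s]$, read as $U(\psi|\phi)\le s$. Its axioms are:

- all statements with $s=1$;
- the instances of *Ref* and *Sym*;
- $(\psi|\phi)[0,u]$ and $(\neg\psi|\phi)[0,1-l]$ for each $(\psi|\phi)[l,u]\in P$.

Its rules are *RW*, *Sum* (truncated at $1$), *Cases*, *Ren*, both directions of *Ind*, and increasing $s$. Derivations are finite and may mention any individuals.

**Theorem 4.1** *Let $KB$ be g-coherent. Let $\psi,\phi$ be one-individual events with $\phi$ satisfiable, and let $u$ be the tight g-coherent upper bound for $\psi|\phi$. Then $(\psi|\phi)[0,s]$ is derivable for every $s\in(u,1]$ and for no $s<u$.*

Lower bounds are obtained by applying this to $\neg\psi$.

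### 4.2 Entailment as Closure under the Postulates

A relation *endorses* $KB$ if it accepts every constraint in $P$ and makes all their antecedents possible. An integer-valued ranking with least rank $0$ is admissible with $KB$ in the sense of [21] exactly when $U_\kappa$ endorses $KB$.

**Theorem 4.2** *Let $C$ be a conditional constraint on one-individual events.*

*(a) $C$ is a logical consequence of $KB$ iff every monotonic relation that accepts $P$ accepts $C$.*

*(b) If $KB$ is g-coherent, then $C$ is a g-coherent consequence of $KB$ iff every rational relation that endorses $KB$ accepts $C$.*

### 4.3 System Z

We recall the construction of [21] for a g-coherent $KB$. A set of constraints *tolerates* one of its members if some model of the set gives that member's antecedent positive probability. The *$z$-partition* $(P_0,\ldots,P_k)$ of $P$ arises by repeatedly removing all constraints that the remaining set tolerates. The rank $\kappa^z(x)$ is the least $j\le k+1$ such that $x$ satisfies $P_j\cup\cdots\cup P_k$. This ranking is admissible, and $U_z=U_{\kappa^z}$ gives the $z$-consequences [21, Lemmas 3.4 and 3.6].

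For rational $U$ and possible $\phi$, let the *height* $h_U(\phi)$ be the largest $d$ for which there are possible events $\phi_0,\ldots,\phi_d=\phi$ with $U(\phi_{i+1}|\phi_i\vee\phi_{i+1})=0$ for all $i<d$. Other events have height $\infty$.

The next theorem identifies $z$-entailment as the rational closure for our postulates. It makes events as unexceptional as possible and, subject to this, makes intervals as wide as possible.

**Theorem 4.3** *Let $KB$ be g-coherent. Among the rational relations that endorse $KB$, the relation $U_z$ is the only one with the following property. For every such relation $U$ and every $\phi$, we have $h_{U_z}(\phi)\le h_U(\phi)$, and equality implies $U(\cdot|\phi)\le U_z(\cdot|\phi)$.*

## 5 Summary and Outlook

Over infinitely many interchangeable individuals, probability rankings are characterized by finitely many simple postulates, just as ranked models are in classical default reasoning. Coherence and the ranked sets of probability functions both follow from these postulates. Variants of the list describe model-theoretic probabilistic logic and give a calculus for probabilistic logic under coherence.

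We have not bounded the length of derivations, and we do not know whether the tight bound in Theorem 4.1 is always itself derivable. Lexicographic entailment comes from a probability ranking [21] and is therefore rational. It remains open which further postulates single it out.

## Appendix A: Sampling Lemmas

In this appendix, $U$ satisfies the basic postulates. By *Ref* and *RW*, $U(\psi|\phi)$ depends only on $\phi$ and $\psi\wedge\phi$, and it vanishes if $\psi\wedge\phi$ is unsatisfiable. By *Cases* with $p=1$ and $s=t$, we have $U(\psi|\phi)\le\max_iU(\psi|\phi_i)$ for every finite partition $(\phi_i)$ of $\phi$. With *Sum*, this gives

$$U(\psi\wedge\chi|\phi)\le U(\psi|\phi\wedge\chi),\qquad U(\psi|\phi)\le U(\neg\chi|\phi)+U(\psi|\phi\wedge\chi).\tag{1}$$

A *description of size $N$* is an atom of the finite algebra of events over $[N]$. We identify these events with sets of descriptions. The *orbit* of a description $w$ consists of its copies under permutations of $[N]$. An event is *symmetric* if it is a union of orbits.

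We write $w(\cdot)$ for the uniform distribution on the orbit of $w$. Equivalently, $w(\alpha)$ is the probability that $\alpha$ holds in $w$ after a uniformly random injection of $\mathrm{ind}(\alpha)$ into $[N]$. This use of orbits comes from the theory of finite exchangeability [9, 10].

**Lemma A.1** *If $\psi,\phi,G$ are over $[N]$ and $G$ is symmetric, then*

$$U(\psi|\phi\wedge G)\le\max\{w(\psi|\phi)\mid w\in G,\ w(\phi)>0\}.$$

**Proof.** Partition $\phi\wedge G$ by orbits. It suffices to show that $U(A|S)\le|A|/m$ whenever $A\subseteq S$, $|S|=m\ge1$, and $S$ lies in one orbit. We use induction on $m$. The cases $m\le2$ follow from *Ref*, *RW*, and *Sym*.

Let $m\ge3$, take distinct $w,v\in S$, and put $a=U(w|S)$ and $b=U(S\setminus\{v\}\,|\,S)$. Apply *Cases* and the induction hypothesis, first with $\chi=S\setminus\{v\}$ and then with $\chi=w$. We obtain

$$a\le\frac b{m-1},\qquad b\le a+(1-a)\frac{m-2}{m-1}.$$

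Hence $(m-1)^2a\le a+m-2$, that is, $a\le1/m$. For any $A$ containing $w$, *Cases* now gives

$$U(A|S)\le\frac1m+\frac{m-1}m\cdot\frac{|A|-1}{m-1}=\frac{|A|}m.\qquad\Box$$

The next lemma is a weak law of large numbers. Such laws are known for coherent models under irrelevance [7]. Given $\alpha_1,\ldots,\alpha_M$, a *history of length $j$* chooses truth values for $\alpha_1,\ldots,\alpha_j$. We also read it as the corresponding conjunction.

**Lemma A.2** *Let $p\in[0,1]$ and $\delta>0$. Suppose that $U(\alpha_{j+1}|\phi\wedge h)\le p$ for every history $h$ of length $j<M$ with $U(h|\phi)>0$. Let $T$ say that at least $(p+\delta)M$ of the $\alpha_j$ hold. Then $U(T|\phi)\le1/(4\delta^2M)$.*

**Proof.** Let $Z$ be the disjunction of all histories $h$ with $U(h|\phi)=0$. By *Sum*, $U(Z|\phi)=0$. Let $b(h)$ be the probability of at least $(p+\delta)M$ successes when $h$ is completed by independent coins of bias $p$.

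We show $U(T\wedge\neg Z|\phi\wedge h)\le b(h)$ by backward induction. This is immediate if $h$ has length $M$ or $U(h|\phi)=0$. Otherwise, let $h^+$ and $h^-$ extend $h$ by a success and by a failure. Since $b(h^-)\le b(h^+)$, *Cases* gives the bound $p\,b(h^+)+(1-p)b(h^-)=b(h)$. For the empty history, apply Chebyshev's inequality and *Sum*. $\Box$

The remaining facts are standard and do not involve $U$.

**Lemma A.3** *(a) Let $\alpha,\beta$ be separate events over $[N]$ with $m$ and $n$ individuals, and let $w$ have size $N$. If $w(\alpha)>0$, then $|w(\beta|\alpha)-w(\beta)|\le mn/N$.*

*(b) Every sequence of descriptions with sizes tending to infinity has a subsequence along which $w(\cdot)$ converges to a law.*

*(c) Fix $\alpha$ and $\delta>0$. Under any law $x$, the descriptions of size $N$ with $|w(\alpha)-x(\alpha)|>\delta$ have total probability $O(1/N)$, uniformly in $x$.*

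*(d) A law $x$ lies in the closure of a set $X$ of laws iff $x(\alpha)\le\sup_{y\in X}y(\alpha)$ for all $\alpha$.*

**Proof.** (a) Given the placement of $\alpha$, the placement of $\beta$ is a uniform one conditioned to avoid $m$ points. A uniform placement meets those points with probability at most $mn/N$.

(b) There are countably many events, so a convergent subsequence exists. Its limit is a probability, is invariant under copies, and is multiplicative on separate events by (a).

(c) By invariance of $x$, the mean of $w(\alpha)$ is $x(\alpha)$. For a separate copy $\alpha'$, part (a) gives $w(\alpha)^2=w(\alpha\wedge\alpha')+O(1/N)$. So the variance is $O(1/N)$.

(d) Necessity is clear. If $x$ is outside the closure, there are finitely many $\alpha_i$ and some $\delta>0$ such that each $y\in X$ differs from $x$ by more than $2\delta$ on some $\alpha_i$. Consider the descriptions of size $N$ that are within $\delta$ of $x$ on all $\alpha_i$. By (c), their probability tends to $1$ under $x$ and uniformly to $0$ on $X$. $\Box$

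## Appendix B: Proofs for Section 3

### Proof of Theorem 3.2

**Soundness.** We use two properties of minimal models. First, $\mathrm{Min}_\kappa(\phi)\cap[\phi\wedge\chi]\subseteq\mathrm{Min}_\kappa(\phi\wedge\chi)$. Second, equality holds if the left side is nonempty, that is, if $U_\kappa(\chi|\phi)>0$.

*Cases* follows from the first property and the law of total probability. The other basic postulates are immediate. *Irr* and *CM* follow from the second property, noting that $\mathrm{Min}_\kappa(\phi\wedge\chi)$ is empty whenever $\mathrm{Min}_\kappa(\phi)$ is. *Rep* and *Prec* follow from multiplicativity, since $[\phi\wedge\phi']=[\phi]$.

For *RM*, let $x\in\mathrm{Min}_\kappa(\phi\wedge\chi)$. The second property gives $x(\psi\wedge\phi)\le s\,x(\phi)$. The first then gives $x(\psi\wedge\phi\wedge\neg\chi)\ge s\,x(\phi\wedge\neg\chi)$. Subtraction gives $x(\psi|\phi\wedge\chi)\le s$.

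**Uniqueness.** For $\alpha$ separate from $\phi$, the value $U_\kappa(\alpha|\phi)$ is the supremum of $x(\alpha)$ over $\mathrm{Min}_\kappa(\phi)$. By Lemma A.3(d), these values determine the closure of that set. The converse holds because $x\mapsto x(\psi|\phi)$ is continuous on $[\phi]$.

**Completeness.** Let $U$ be rational. Put $U_\phi(\alpha)=U(\alpha'|\phi)$, where $\alpha'$ is a copy of $\alpha$ separate from $\phi$. This is well defined by *Ren*. Define

$$D(\phi)=\{x\mid x\text{ is a law and }x(\alpha)\le U_\phi(\alpha)\text{ for all }\alpha\},\qquad S(\phi)=D(\phi)\cap[\phi].$$

Both sets are unchanged when $\phi$ is replaced by a copy. By *Irr*,

$$D(\phi\wedge\varepsilon)\subseteq D(\phi)\quad\text{if $\varepsilon$ is separate from $\phi$ and }U(\varepsilon|\phi)>0.\tag{2}$$

We show that the sets $S(\phi)$ give the bounds of $U$, and then that they are the minimal sets of one ranking.

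**Step 1.** *Fix $\phi$, $\alpha$, and $\delta>0$. Let $H_N$ consist of the descriptions of size $N$ with $w(\alpha)>U_\phi(\alpha)+2\delta$. Then $U(H_N|\phi)\to0$.*

Take $M$ copies of $\alpha$, separate from each other and from $\phi$. Let $T$ say that at least $(U_\phi(\alpha)+\delta)M$ of them hold. By *Irr* and Lemma A.2, $U(T|\phi)\le1/(4\delta^2M)$.

Fix $M$. By Lemma A.3(a), the joint distribution of the copies under $w(\cdot|\phi)$ is within $O(1/N)$ of that of independent coins of bias $w(\alpha)$. This is uniform over all $w$ with $w(\phi)>0$. Hence $w(\neg T|\phi)\le1/(4\delta^2M)+O(1/N)$ for such $w\in H_N$. By *Sum*, (1), and Lemma A.1,

$$U(H_N|\phi)\le U(T|\phi)+U(\neg T|\phi\wedge H_N)\le\frac1{2\delta^2M}+O(1/N).$$

Let $N\to\infty$ and then $M\to\infty$.

**Step 2.** *If $U(\psi|\phi)>0$, there are descriptions $w_r$, with sizes tending to infinity and $w_r(\phi)>0$, that converge to a law in $D(\phi)$ and satisfy $\liminf_r w_r(\psi|\phi)\ge U(\psi|\phi)$.*

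Enumerate the events as $\alpha_1,\alpha_2,\ldots$. Let $G_r$ consist of the descriptions of size $N_r$ with $w(\alpha_i)\le U_\phi(\alpha_i)+1/r$ for all $i\le r$. By Step 1 and *Sum*, a sufficiently large $N_r\ge r$ gives $U(\neg G_r|\phi)\le1/r$. For large $r$, (1) and Lemma A.1 then provide $w_r\in G_r$ with $w_r(\phi)>0$ and $w_r(\psi|\phi)\ge U(\psi|\phi)-1/r$. Apply Lemma A.3(b).

**Step 3.** *The set $S(\phi)$ is nonempty iff $\phi$ is possible.*

If $\phi$ is not possible, then $U_\phi(\top)=0$, so $D(\phi)$ is empty. Otherwise, *Prec* gives $U(\phi'|\phi)>0$ for a separate copy $\phi'$. Apply Step 2 with $\psi=\phi'$. By Lemma A.3(a), the limit $x$ satisfies $x(\phi)=\lim_r w_r(\phi'|\phi)>0$.

**Step 4.** *If $x\in S(\phi)$, then $x(\psi|\phi)\le U(\psi|\phi)$.*

Let $\psi,\phi$ be over $[n]$. Let $G_N(\eta)$ consist of the descriptions of size $N$ that are within $\eta$ of $x$ on both $\phi$ and $\psi\wedge\phi$. Put $G=G_{n+N}(2\eta)$.

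Adding $n$ individuals changes these two frequencies by $O(1/N)$. So, for large $N$, the copy of $G_N(\eta)$ on $n+1,\ldots,n+N$ implies $G$. Since $x\in D(\phi)$, we get

$$x(G_N(\eta))\le U(G|\phi)\le U(\psi|\phi)+U(\neg\psi|\phi\wedge G).$$

Let $N\to\infty$ and then $\eta\to0$. Lemmas A.3(c) and A.1 give $1\le U(\psi|\phi)+x(\neg\psi|\phi)$.

**Step 5.** *If $\chi$ implies $\phi$, then $S(\phi)\cap[\chi]\subseteq S(\chi)$. Equality holds if the left side is nonempty.*

Suppose that $x\in S(\phi)\cap[\chi]$ and $x(\alpha)>U_\chi(\alpha)+3\delta$ for some $\alpha$ and $\delta>0$. Form $H_N$ as in Step 1 for $\chi,\alpha,\delta$. By Step 4, (1), and Step 1,

$$x(H_N\wedge\chi|\phi)\le U(H_N\wedge\chi|\phi)\le U(H_N|\chi)\to0.$$

But $x(H_N)\to1$ by Lemma A.3(c), so the left side tends to $x(\chi|\phi)>0$. This contradiction proves the inclusion.

Now suppose that $S(\phi)\cap[\chi]$ is nonempty, and let $\chi'$ be a copy of $\chi$ separate from $\phi$. Then $U(\chi'|\phi)>0$. Every $y\in S(\chi)=S(\chi')$ has $y(\phi\wedge\chi')=y(\phi)y(\chi)>0$. The inclusion just proved puts $y$ in $S(\phi\wedge\chi')$. By (2), $y\in D(\phi)$, and so $y\in S(\phi)\cap[\chi]$.

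**Step 6.** *We have $U(\psi|\phi)=\sup\{x(\psi|\phi)\mid x\in S(\phi)\}$.*

By *RW* and Steps 3 and 4, we may assume that $\phi$ is possible and prove only "$\le$". Step 2 does not suffice, since its limit may give $\phi$ probability zero. We add an auxiliary case whose conditional probability is fixed by symmetry and which dominates near such limits. We then remove it by *RM*. The construction adapts von Neumann's simulation of a fair coin by a biased one [23].

Let $q=2^d-1\ge3$, and let $s=i/q\in[0,1]$ be at least the supremum. Such $s$ come arbitrarily close to the supremum, so it suffices to prove $U(\psi|\phi)\le s$.

Take copies $\phi_1,\ldots,\phi_q$ of $\phi$, separate from each other and from $\psi,\phi$. Let $\chi$ say that all of them hold. Let $\theta_j$ say that $\phi_j$ holds and the other $q-1$ fail. Put

$$\varepsilon=\chi\vee\theta_1\vee\cdots\vee\theta_q,\qquad E=\phi\wedge\varepsilon,\qquad\psi^*=(\psi\wedge\chi)\vee\theta_1\vee\cdots\vee\theta_i.$$

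For every sufficiently large description $w$, the value $w(\phi\wedge\theta_j)$ is independent of $j$. Hence $w(\psi^*|E\wedge\neg\chi)=s$ whenever it is defined. Lemma A.1 gives

$$U(\neg\psi^*|E\wedge\neg\chi)\le1-s.\tag{3}$$

Choose $x_0\in S(\phi)$. Since $x_0(\phi\wedge\chi)>0$, Step 4 gives $U(\varepsilon|\phi)>0$. Thus $D(E)\subseteq D(\phi)$ by (2). Step 5 gives $x_0\in S(E)$, and Step 4 then gives

$$U(\chi|E)>0.\tag{4}$$

We claim that

$$U(\psi^*|E)\le s.\tag{5}$$

If the left side is positive, apply Step 2 to $\psi^*|E$. We obtain $w_r\to x\in D(\phi)$. With $\lambda_r=w_r(\chi|E)$,

$$w_r(\psi^*|E)=\lambda_r\,w_r(\psi|\phi\wedge\chi)+(1-\lambda_r)s,$$

where the first term is $0$ if $\lambda_r=0$. There are two cases.

- If $x(\phi)>0$, then $x\in S(\phi)$, and $w_r(\psi|\phi\wedge\chi)\to x(\psi|\phi)\le s$.
- If $x(\phi)=0$, note that $w_r(E)>0$ implies $w_r(\phi\wedge\phi_1)>0$ by symmetry. Lemma A.3(a) gives $w_r(\phi_j|\phi\wedge\phi_1)\to0$ for $j\ge2$. Therefore $\lambda_r\le w_r(\chi|\phi\wedge\phi_1)/w_r(\theta_1|\phi\wedge\phi_1)\to0$.

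In both cases $\limsup_r w_r(\psi^*|E)\le s$, which proves (5).

By (3)–(5) and *RM*, $U(\psi^*|E\wedge\chi)\le s$. This says that $U(\psi|\phi\wedge\phi_1\wedge\cdots\wedge\phi_q)\le s$. Applying *Rep* $d$ times, each time doubling the antecedent, gives $U(\psi|\phi)\le s$.

**Step 7.** *There is a ranking with $\mathrm{Min}_\kappa(\phi)=S(\phi)$ for all $\phi$.*

This step follows the construction of Lehmann and Magidor [18]. By *CM*, a disjunction with a possible disjunct is possible. For possible $\phi,\chi$, write $\phi\preceq\chi$ if $S(\phi\vee\chi)$ meets $[\phi]$. This relation is total, since $[\phi\vee\chi]=[\phi]\cup[\chi]$.

To prove transitivity, let $\phi\preceq\chi\preceq\rho$, put $X=S(\phi\vee\chi\vee\rho)$, and use Step 5 repeatedly. If $X$ meets $[\chi\vee\rho]$, then it contains $S(\chi\vee\rho)$ and so meets $[\chi]$. Thus $X$ meets $[\phi\vee\chi]$ in any case. It therefore contains $S(\phi\vee\chi)$ and meets $[\phi]$. Hence $S(\phi\vee\rho)$ meets $[\phi]$.

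We next show:

$(*)$ If $x\in S(\phi)\cap[\chi]$, then $\chi$ is possible and $\chi\preceq\phi$. Moreover, $x\in S(\chi)$ iff $\phi\preceq\chi$.

If $S(\phi\vee\chi)$ meets $[\phi]$, then it contains $x$ by Step 5. So $x\in S(\chi)$, and both comparisons hold. Otherwise, it lies in $[\chi]\setminus[\phi]$ and equals $S(\chi)$. Then $\chi\preceq\phi$, $\phi\not\preceq\chi$, and $x\notin S(\chi)$.

Let $\Lambda$ be the linear order of equivalence classes of $\preceq$. Give each $x\in S(\phi)$ the class of $\phi$ as its rank, and give all other laws rank $\infty$. By $(*)$, this is well defined and $\mathrm{Min}_\kappa(\chi)=S(\chi)$ for all $\chi$. Since $\top$ is possible, $\kappa$ is a probability ranking. Step 6 gives $U=U_\kappa$.

In a unary vocabulary, membership in $[\phi]$ depends only on the support of the interpretation in $W$. So there are finitely many sets $[\phi]$. Possible events with the same set are equivalent, and hence $\Lambda$ is finite. We number its elements consecutively from $0$. $\Box$

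### Proof of Corollary 3.4

If $\kappa$ has values in $\{0,\infty\}$, then $\mathrm{Min}_\kappa(\phi\wedge\chi)\subseteq\mathrm{Min}_\kappa(\phi)$ always holds. The soundness proof therefore does not need the two premises.

Conversely, let $U=U_\kappa$ be monotonic. If $\mathrm{Min}_\kappa(\top)$ misses $[\chi]$, then $U(\chi|\top)=0$. Unrestricted *RM* with $s=0$ gives $U(\chi|\chi)=0$, so $\mathrm{Min}_\kappa(\chi)$ is empty. Replacing every rank except the least by $\infty$ thus changes no minimal set. $\Box$

### Proof of Theorem 3.5

**Soundness.** All postulates except *Sym* follow directly from (Q1)–(Q3). For *Sym*, we may assume that $\psi$ is satisfiable and that $\pi$ has finite order. Let $\Theta=\bigvee_i\pi^i\psi$. By (Q3), the values $Q(\pi^i\psi|\Theta)$ are equal, and hence positive. By (Q2), $Q(\psi|\psi\vee\pi\psi)=1/2$.

**Completeness.** Fix $\psi_0$ and a satisfiable $\phi_0$. We construct a conditional law $Q\le U$ that attains $U(\psi_0|\phi_0)$. Take any $n$ such that $\psi_0,\phi_0$ are over $[n]$. Constants in $O(\cdot)$ may depend on $n$.

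For each satisfiable $\phi$ over $[n]$, reserve two *blocks* of $M$ tuples, each tuple consisting of $n$ distinct individuals. Let all tuples be disjoint and together fill $[N]$. Let $\Gamma$ say that, for each $\phi$, all tuples in the blocks of $\phi$ satisfy $\phi$. This event is satisfiable.

For a description in $\Gamma$ and $\psi$ over $[n]$, let $f(\psi|\phi)$ and $f'(\psi|\phi)$ be the fractions of tuples that satisfy $\psi$ in the first and second block of $\phi$. The function $f$ satisfies (Q1). Call the description *good* if:

1. $f(\psi|\phi)\le U(\psi|\phi)+1/n$ for all these pairs;
2. $f$ satisfies all instances of (Q2) and (Q3) over $[n]$ up to an error of $1/n$.

We show that $U(\text{not good}\,|\,\Gamma)=O(1/M)$.

For condition 1, let $\alpha_j$ say that the $j$th tuple of the first block of $\phi$ satisfies $\psi$. Let $h$ be a history of length $j-1$ with $U(h|\Gamma)>0$. Then $\Gamma\wedge h$ is the conjunction of $\phi$ on the $j$th tuple with a satisfiable event about individuals outside that tuple. By *Ind* and *Ren*, $U(\alpha_j|\Gamma\wedge h)=U(\psi|\phi)$. Apply Lemma A.2 and *Sum*.

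For condition 2, Lemma A.1 reduces the claim to the distributions $w(\cdot|\Gamma)$. These are invariant under all permutations of $[N]$ that fix $\Gamma$. If $Z_1,Z_2,\ldots$ are finitely many exchangeable indicators and $\sum_ia_i=0$, then

$$\mathbb E\Big(\sum_ia_iZ_i\Big)^2=(\mathbb EZ_1^2-\mathbb EZ_1Z_2)\sum_ia_i^2\le\sum_ia_i^2.\tag{6}$$

Consider an instance of (Q3), and let $I=\mathrm{ind}(\psi)\cup\mathrm{ind}(\phi)$. Take the subtuples at positions $\pi I$ in the first block of $\pi\phi\wedge\varepsilon$, and those at positions $I$ in the second block of $\phi$. Permuting these $2M$ subtuples, with positions matched by $\pi$, fixes $\Gamma$. By (6), the mean square of

$$f(\pi\psi|\pi\phi\wedge\varepsilon)-f'(\psi|\phi)$$

is at most $2/M$. In particular, this bound holds for $f(\psi|\phi)-f'(\psi|\phi)$.

Consider an instance of (Q2). Condition on the set $J$ of tuples in the first block of $\phi$ that satisfy $\chi$. These tuples and those in the second block of $\phi\wedge\chi$ can still be permuted freely. Apply (6) with weights $1/M$ on $J$ and $-|J|/M^2$ on that second block. The mean square of

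$$f(\psi\wedge\chi|\phi)-f(\chi|\phi)\,f'(\psi|\phi\wedge\chi)$$

is at most $2/M$. There are finitely many instances over $[n]$, so Chebyshev's inequality proves the claim.

By *Ind*, $U(\top|\Gamma)=1$, so good descriptions exist for large $M$. Let $t$ be the largest value of $f(\psi_0|\phi_0)$ among them. Let $F$ be the event $f(\psi_0|\phi_0)\le t$. Then $U(\neg F|\Gamma)=O(1/M)$.

Let $\alpha$ say that the first tuple in the first block of $\phi_0$ satisfies $\psi_0$. Permuting the tuples of this block fixes $\Gamma\wedge F$. Hence $w(\alpha|\Gamma\wedge F)$ is an average of values of $f(\psi_0|\phi_0)$ that are at most $t$. By *Ind*, *Ren*, (1), and Lemma A.1,

$$U(\psi_0|\phi_0)=U(\alpha|\Gamma)\le t+O(1/M).$$

For large $M$, we thus obtain a good description whose function $f_n$ satisfies $f_n(\psi_0|\phi_0)\ge U(\psi_0|\phi_0)-1/n$. Let $n\to\infty$ along a subsequence on which all values of $f_n$ converge. The limit satisfies (Q1)–(Q3), is bounded by $U$, and attains $U(\psi_0|\phi_0)$. $\Box$

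### Proof of Theorem 3.7

Let $X$ be the set of strictly positive interpretations with $Pr(O)\ge1/2$, and let $U_0$ be its upper envelope. If $\psi\wedge\phi$ is unsatisfiable, then $U_0(\psi|\phi)=0$. Otherwise, the value is $1/2$ if $O$ implies $\phi\wedge\neg\psi$, and $1$ if not. Let $U$ agree with $U_0$, except that $U(B|\top)=c=K/(2K-1)$.

(a) If the subalgebra does not contain $B$, use $X$. Otherwise, $B$ is a union of $m\le K$ of its atoms. Add to $X$ a strictly positive interpretation that gives each of these atoms probability $c/m$. It attains the new value. A union of fewer than $m$ of these atoms has probability at most $c(K-1)/K=1-c=Pr(O)$. So no other value on the subalgebra increases.

(b) Adding the $N$ premises gives $(N-1)Pr(B)\le N/2$, which is the stated consequence. Since $N>2K$, we have $N/(2N-2)<c$. $\Box$

## Appendix C: Proofs for Section 4

### Proof of Theorem 4.1

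Let $U^*(\psi|\phi)$ be the infimum of all derivable upper bounds, for arbitrary events. The numerical operations in the rules are continuous, so $U^*$ satisfies the basic postulates and *Ind*.

Every full conditional probability on $W$ that satisfies $P$ extends to a conditional law, and the calculus is sound for this law. Hence $U^*(\top|\top)=1$, and $U^*(\psi|\phi)\ge u$ for the given pair.

By Theorem 3.5, $U^*$ is an upper envelope of conditional laws. Each of them satisfies $P$, because $U^*$ accepts $P$. Restricting them to individual $1$ gives $U^*(\psi|\phi)\le u$. $\Box$

### Proof of Theorem 4.2

(a) By Corollary 3.4, the monotonic relations that accept $P$ are those given by nonempty sets of models of $KB$. Such a relation accepts $C$ iff every member of the set satisfies $C$.

(b) Theorem 3.2 of [21] states that $C$ is a g-coherent consequence of $KB$ iff $U_\kappa$ accepts $C$ for every admissible ranking $\kappa$. By our Theorem 3.2, these $U_\kappa$ are exactly the rational relations that endorse $KB$. $\Box$

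### Proof of Theorem 4.3

For any integer-valued ranking $\kappa$ and possible $\phi,\chi$, we have $U_\kappa(\chi|\phi\vee\chi)=0$ iff $\kappa(\phi>0)<\kappa(\chi>0)$. Thus $h_{U_\kappa}(\phi)\le\kappa(\phi>0)$. Equality holds for the ranking of Step 7, since each of its finite ranks is the rank of an event.

Let $U$ be rational and endorse $KB$, and let $\kappa$ be its ranking from Step 7. We adapt Pearl's minimality argument [25] to show that $\kappa^z\le\kappa$.

Suppose that all antecedents in $P_j\cup\cdots\cup P_k$ have $\kappa$-rank at least $j$, as is the case for $j=0$. Let $\kappa(x)\le j$. For each of these antecedents, $x$ either gives it probability zero or is minimal for it. So $x$ satisfies $P_j\cup\cdots\cup P_k$, and $\kappa^z(x)\le j$. By the definition of the $z$-partition, $x$ gives probability zero to every antecedent in $P_{j+1}\cup\cdots\cup P_k$. This establishes the supposition for $j+1$. Since $\kappa^z\le k+1$, we obtain $\kappa^z\le\kappa$.

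It follows that

$$h_{U_z}(\phi)\le\kappa^z(\phi>0)\le\kappa(\phi>0)=h_U(\phi).$$

If the two ends are equal, then $\mathrm{Min}_\kappa(\phi)\subseteq\mathrm{Min}_{\kappa^z}(\phi)$, and so $U(\cdot|\phi)\le U_z(\cdot|\phi)$. Finally, two relations with the stated property have equal heights and bound each other. They therefore coincide. $\Box$
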